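\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Hinf}{H^{\infty}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\PX}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{Dimension-Free Generalization of Sobolev Training\\ for Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dimension-Free Generalization of Sobolev Training}
\institute{}
\maketitle

\begin{abstract}
Training a network on the gradients of a target, as well as on its values, often helps when data are scarce. We prove that it can remove the input dimension from the sample complexity altogether. A randomly initialized two-layer relu network, trained on the Sobolev loss by stochastic gradient descent with a large first step, learns every Lipschitz multi-index target on Gaussian inputs. It also distills every deep relu teacher of bounded depth and norm, whatever its width. The number of samples, the width of the student and the number of steps do not depend on the dimension. Both facts follow from one oracle inequality, which allows non-Gaussian inputs, noisy labels and misspecified targets. Under a standard lattice assumption, the same training learns in polynomial time a family that no polynomial-time algorithm learns from values.
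\end{abstract}

\section{Introduction}

Neural networks are often fitted to a function $f^*:\R^d\to\R$ that can be differentiated as cheaply as it can be evaluated, such as a larger network or a simulator. The \textit{Sobolev training} of Czarnecki et al.\ \cite{czarnecki} uses this information. In its first order form it minimizes
\begin{equation}\label{eq:sobolev}
 \sum_i \big(f(\Theta,x_i)-f^*(x_i)\big)^2+\omega\,\|\nabla_x f(\Theta,x_i)-\nabla f^*(x_i)\|^2
\end{equation}
over the parameters $\Theta$ of a network $f$, for a weight $\omega>0$.

Gains in test error have been reported in distillation \cite{czarnecki}, transfer learning \cite{srinivas} and operator learning \cite{dino}, above all for small training sets.

Theory has not accounted for these gains. Cocola and Hand \cite{cocola} studied the convergence of the training loss for wide two-layer networks in the kernel regime, and named generalization and distillation as the next questions. Oh, Lyu and Son \cite{oh} showed that derivatives speed up population gradient flow for a single relu, and for orthogonal teachers from structured initializations. Sample complexity bounds are known for kernel methods \cite{abdeen}. For highly overparameterized random features, the replica analysis of Fisher et al.\ \cite{fisher} finds no gain in predicting values. They ask which problems, if any, certifiably benefit from Sobolev training, and they leave feature learning open.

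Feature learning from values alone is much better understood, and there the dimension is always present. Generic multi-index targets are learned by gradient descent from nearly $d$ samples \cite{zhang}. But for every $j$ there are smooth single-index targets on which statistical query and low-degree algorithms need order $d^{j/2}$ samples \cite{generative}.

In this paper we show that gradient labels remove both the factor $d$ and this hierarchy of hard targets. We train all parameters of a two-layer relu network with a common step size, which is large at the first step. That step turns each hidden unit into a randomly signed sum of the labels in the batch. The units then behave like a new Gaussian initialization whose covariance is that of the labels, and such features approximate the target at a cost independent of $d$. The features come from the sampling fluctuations of the stochastic gradient and not from its mean, so no condition on the Hermite expansion of the target is needed.

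\section{Main Result}

The data are i.i.d.\ copies of a triple $(x,y,h)\in\R^d\times\R\times\R^d$, consisting of an input, a value label and a gradient label. We write $\tx=(x,1)$, $\mu=\EX h$ and $Jf=(\nabla f,f)$. Let $\cH$ be the space of $\R^{d+1}$-valued functions that are square integrable under the law of $x$. Test error is measured by
\[
 \|f\|_{H^1}^2=\|Jf\|_{\cH}^2=\EX f(x)^2+\EX\|\nabla f(x)\|^2 .
\]
Unmarked norms are Euclidean, $\cH$ or operator norms.

\begin{assumption}\label{hyp}
For some $K\ge1$ the following hold.
\begin{enumerate}
\item[(a)] $\PX(|v^Tx|>t)\le 2e^{-t/K}$ for all unit $v$ and all $t>0$, and $\EX(\|x\|^2/d-1)^2\le K/d$.
\item[(b)] $\EX[(h,y)\mid x]=Jf^*(x)$, $\|h\|\le1$ and $\EX|y-\EX y|^8\le K$.
\item[(c)] $\Var(y-v^Th)\ge 1/K$ for all $v\in\R^d$.
\end{enumerate}
\end{assumption}

Condition (a) covers the standard Gaussian and the uniform laws on $\{\pm1\}^d$ and on the sphere of radius $\sqrt d$. It requires neither independent coordinates nor a density. Condition (c) can always be enforced by adding an independent random sign to $y$. Below, $C$ denotes absolute constants and $C_K$ constants that depend only on $K$.

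The student is the network
\begin{equation}\label{eq:NN}
 f(\Theta,x)=\sum_{r=1}^{n}a_r\,\sigma\big(w_r^Tx/\sqrt d+b_r\big),\qquad \sigma(z)=\max(0,z),
\end{equation}
with the independent initialization
\[
 w_r\sim\cN(0,d^{-4}I_d),\qquad b_r=0,\qquad a_r\sim\mathrm{unif}\{\pm1/n\}.
\]
As in \cite{cocola} and in automatic differentiation, $\sigma'(z)=\mathbb{I}\{z>0\}$ and $\sigma''=0$. Each step $t=0,\dots,T-1$ draws a fresh batch of $n$ samples, so $n$ is both the width and the batch size. Let $\bar y$ and $\bar h$ be the mean labels of batch $0$. All parameters follow \textit{stochastic gradient descent},
\begin{equation}\label{eq:SGD}
 \Theta(t+1)=\Theta(t)-\eta_t\nabla L_t(\Theta(t)),\qquad
 L_t=\frac1{2n}\sum_{i=1}^n\big(e_i^2+\omega_t\|S_i\|^2\big),
\end{equation}
where $S_i=h_i-\bar h-\nabla_xf(\Theta,x_i)$ and, for an accuracy parameter $\eps$,
\[
\begin{array}{llll}
 t=0:\quad& e_i=y_i-\bar y-f(\Theta,x_i),&\omega_0=d,\quad&\eta_0=2n^{3/2},\\[2pt]
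 t\ge1:& e_i=y_i-\bar y-\bar h^Tx_i-f(\Theta,x_i),\quad&\omega_t=1,&\eta_t=\eps/n .
\end{array}
\]
The predictor is $\hat f_t(x)=\bar y+\bar h^Tx+f(\Theta(t),x)$. For $t\ge1$, $L_t$ is its ordinary Sobolev loss. Step $0$ uses centered labels, and $\omega_0=d$ is the weight that an unweighted loss gives when inputs are scaled to unit length, as in \cite{cocola}.

\begin{definition}
Let $\Gamma=\Cov(h)$. Let $\Sigma$ be the covariance of the centered label $\ell=(h-\mu,\,y-\EX y)$, and let $Z\sim\cN(0,\Sigma)$. For $\theta=(u,b)\in\R^{d+1}$ define the feature $\Xi(\theta)\in\cH$ by
\[
 \Xi(\theta)(x)=J\big[\sigma(\theta^T\tx)\big]=\sigma'(\theta^T\tx)\,(u,\ \theta^T\tx).
\]
For $\psi\in L^2(\cN(0,\Sigma))$ put $\Psi\psi=\EX[\psi(Z)\Xi(Z)]$, and let
\[
 \Hinf=\Psi\Psi^*=\EX[\Xi(Z)\otimes\Xi(Z)].
\]
\end{definition}

Let the rows of $P$ be an orthonormal basis of the span $E$ of the eigenvectors of $\Gamma$ with eigenvalue at least $\eps$. Call a $C^2$ function $G$ on $\R^{\dim E}$ \textit{admissible} if $|G(0)|$, $\|\nabla G\|$ and $\|\nabla^2G\|$ are everywhere at most $1/\eps$. With $f_0(x)=f^*(x)-\EX y-\mu^Tx$, set
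\[
 \opt_\eps=\inf_{G\text{ admissible}}\|f_0-G\circ P\|_{H^1},\qquad
 M=\eps^{-1}\det(I+\eps^{-34}\Gamma).
\]
Since $\tr\Gamma\le1$, the number $M$ is bounded independently of $d$. For $\eps\le1/2$ and $k\ge1$,
\begin{equation}\label{eq:M}
 M\le\exp(\eps^{-35})\ \text{ always},\qquad M\le\eps^{-36k}\ \text{ if }\operatorname{rank}\Gamma\le k .
\end{equation}
The Gaussian features represent every admissible function at a cost polynomial in $M$.

\begin{proposition}\label{prop:approx}
Under Assumption \ref{hyp}, if $\eps$ is small enough in terms of $K$, then for every admissible $G$ there is $\psi$ with
\[
 \|\psi\|_{L^2}\le M^{63},\qquad \|\Psi\psi-J(G\circ P)\|\le\eps/4 .
\]
\end{proposition}

Our main result is that training finds these features and uses them.

\begin{theorem}\label{thm:main}
There are an absolute constant $C_0$ and numbers $\eps_0(K)>0$ with the following property. Let Assumption \ref{hyp} hold, let $\eps\le\eps_0(K)$, and let
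\[
 T\ge M^{C_0},\qquad n\ge T^{C_0},\qquad d\ge n^4 .
\]
Then, with probability at least $1-\eps$ over the data and the initialization, the last iterate of \eqref{eq:SGD} satisfies
\[
 \|\hat f_T-f^*\|_{H^1}\le\opt_\eps+\eps .
\]
\end{theorem}

The proof is in Section \ref{sec:proof}. If $d<n^4$, one appends independent standard Gaussian coordinates to $x$ and zeros to $h$. This leaves $M$ and $\opt_\eps$ unchanged and multiplies $K$ by at most an absolute constant. The test error is then averaged over the extra coordinates too. With this convention, the results below hold for every $d$.

\subsection{Consequences for multi-index targets and distillation}

Fix $\delta\in(0,1/2)$. We say that a bound holds \textit{at cost} $\mathcal C$ if it holds with probability at least $1-\delta$ for some choice of $\eps,T,n$ with $nT\le\mathcal C$, the choice depending only on the quantities that appear in $\mathcal C$. The cost bounds the number of samples, the width and the number of steps. The running time is $d\cdot\mathrm{poly}(\mathcal C)$.

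\begin{theorem}\label{thm:index}
Let Assumption \ref{hyp} hold with $f^*(x)=g(Ux)$ and $h=\nabla f^*(x)$, where $U\in\R^{k\times d}$ has orthonormal rows and $g$ is $1$-Lipschitz. Then $\|\hat f_T-f^*\|_{H^1}\le\delta$ holds at the following costs, where $\beta\ge1$.
\begin{enumerate}
\item[(i)] A cost depending only on $g$, $K$ and $\delta$, if $x\sim\cN(0,I_d)$.
\item[(ii)] $(C_Kk\beta/\delta)^{Ck}$, if $x\sim\cN(0,I_d)$ and $g$ is $C^2$ with $\|\nabla^2g\|\le\beta$.
\item[(iii)] $(C_K\beta/(\lambda\delta))^{Ck}$, for any input law allowed by Assumption \ref{hyp}, if $g$ is $C^2$ with $\|\nabla^2g\|\le\beta$ and the $k$-th eigenvalue of $\Gamma$ is at least $\lambda>0$.
\end{enumerate}
\end{theorem}

In (i) no noise has to be added to exact values. Indeed, if $g-v^T\nabla g$ equals a constant $c$ almost everywhere, then $g-c$ is an exponential along almost every line in direction $v$, and a Lipschitz $g$ must be constant. The infimum over $v$ in (c) is attained, so every nonconstant $g$ satisfies Assumption \ref{hyp} with some $K=K(g)$.

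For distillation, let $\cT_{q,B}$, with $q\ge2$ and $B\ge1$, be the class of networks
\[
 p(x)=W_q\,\sigma\big(\cdots\sigma(W_1x+c_1)\cdots\big)+c_q,\qquad \prod_{j=1}^q\|W_j\|_F\le B,
\]
with scalar output and arbitrary widths and biases. The matrix $W_1$ may have full rank $d$.

\begin{theorem}\label{thm:deep}
Let Assumption \ref{hyp} hold with $x\sim\cN(0,I_d)$ and any $1$-Lipschitz $f^*$. Then
\[
 \|\hat f_T-f^*\|_{H^1}\le\inf_{p\in\cT_{q,B}}\|p-f^*\|_{H^1}+\delta
\]
holds at cost $\exp\big((C_KqB/\delta)^C\big)$.
\end{theorem}

In particular, any teacher in $\cT_{q,B}$ is distilled to accuracy $\delta$ at cost $\exp(\mathrm{poly}(qB/\delta))$: divide its labels by $B$ and add random signs to the values.

The next proposition shows what these guarantees depend on. Its proofs adapt known arguments \cite{kamath,song,daniely,chen22}.

\begin{proposition}\label{prop:lower}
Let $x\sim\cN(0,I_d)$ and let $u$ be a uniformly random unit vector.
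\begin{enumerate}
\item[(i)] Suppose that each of $N$ samples carries the value of $u^Tx$ and $j\ge0$ directional derivatives, along directions chosen independently of $u$. Then every estimator has mean squared error at least $1-N(j+1)/d$.
\item[(ii)] For each $s$ there is $c_s>0$ such that, for large $d$, every estimator with values in a subspace of $L^2$ of dimension at most $d^s$, chosen independently of $u$, has mean squared error at least $c_s$ on $\sin(u^Tx)$.
\item[(iii)] Let $z=\sqrt d\,u^Tx+\xi$ with independent $\xi\sim\cN(0,1/100)$, and let $y=\cos(2\pi z)$. Given also $\nabla f^*(x)$, and with labels rescaled and perturbed as above, \eqref{eq:SGD} reaches $L^2$ error $1/4$ in time $\mathrm{poly}(d)$. No polynomial-time algorithm does so from samples of $(x,y)$, unless the worst-case lattice problem GapSVP can be solved within polynomial factors in quantum polynomial time.
\item[(iv)] Suppose that, for some $c>0$, a family of constant-depth, polynomial-size majority circuits on $d$ bits cannot be distinguished from random functions in time $\exp(d^{c})$ using uniform examples. Then for some $q$ and $c'>0$, no algorithm learns $\cT_{q,B}$ to $L^2$ error $1/10$ from values and gradients in time $\mathrm{poly}(d)\exp(B^{c'})$.
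\end{enumerate}
\end{proposition}

\subsection{Discussion}

By (i), a sample size free of $d$ is impossible with values alone, or with a bounded number of directional derivatives. By (ii), it is also impossible without feature learning: a kernel method or a linearized network, fitted to $N$ full gradients and values, outputs a combination of $N(d+1)+1$ functions that do not depend on the labels. By (iii), the advantage of Sobolev training over every value-based method can be superpolynomial. By (iv), the form $\exp(\mathrm{poly})$ of the cost in Theorem \ref{thm:deep} is unavoidable as a bound on running time, under the stated hypothesis.

It has long been known that the second moments of gradients reveal the important directions. This is the basis of active subspaces \cite{constantine}. Pieper, Zhang and Zhang \cite{pieper} propose sampling hidden weights from such matrices, and Radhakrishnan et al.\ \cite{nfa} observe that trained weights resemble the gradient outer product of the network itself. What we add is a proof that gradient descent on \eqref{eq:sobolev} performs this sampling unaided, with a test error bound for the resulting network.

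The closest learning guarantee is that of Diakonikolas et al.\ \cite{diakonikolas}. They estimate gradients from $\mathrm{poly}(d)$ chosen queries, and then apply principal component analysis and polynomial regression. Lemma \ref{lem:hermite} follows their dimension reduction argument. Their bound for deep networks, like the one of \cite{chen20} for values, is exponential in the size of the teacher and polynomial in $d$. Chosen gradient queries to two-layer teachers are studied in \cite{milli}. The large first step comes from \cite{ba,damian,dandi}, and the removal of an affine part from \cite{damian}. In those works the step estimates a population gradient, which sees only low Hermite components and needs at least order $d$ samples.

Our result has limitations. The exponents are large and not optimized, and batches are not reused. The first step is tuned, and the hidden layer moves very little after it. We do not know whether a constant step size would suffice.

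\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We show that step $0$ produces the kernel $\Hinf$, and that the later steps follow gradient descent with this kernel.

We write $X\lesssim Y$ if $X\le T^CY$ for an absolute $C$ that does not depend on $C_0$. Since $T\ge1/\eps$, we have $C_K\lesssim1$ when $\eps_0$ is small. Since $n\ge T^{C_0}$, a quantity that is $\lesssim n^{-c}$ is at most $n^{-c/2}$ when $C_0$ is large. By Markov's inequality, if $X\ge0$ and $\EX X\lesssim Y$, then $X\lesssim Y$ outside an event of probability $T^{-3}$. We use this $O(T)$ times.

Put $u_r=w_r/\sqrt d$, $\theta_r=(u_r,b_r)$ and $A_r=na_r$. For families indexed by the units, let $\|A\|_n^2=\frac1n\sum_r\|A_r\|^2$. With $\sigma'_{ri}=\sigma'(\theta_r^T\tx_i)$, the increments in \eqref{eq:SGD} are
\begin{align}
 \theta_r(t+1)-\theta_r(t)&=\frac{\eta_tA_r}{n^2}\sum_i\sigma'_{ri}\Big(\frac{\omega_tS_i+e_ix_i}{d},\ e_i\Big),\label{eq:th}\\
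 A_r(t+1)-A_r(t)&=\eta_t\sum_i\sigma'_{ri}\big(\omega_tu_r^TS_i+e_i\,\theta_r^T\tx_i\big).\label{eq:A}
\end{align}
Assumption \ref{hyp} gives $\EX\|\ell\|^8\le C_K$ and
\begin{equation}\label{eq:mom}
 (\EX|\theta^T\tx|^j)^{1/j}\le C_K\,j\,\|\theta\|\qquad(j\ge1).
\end{equation}
Hence $\|\Xi(\theta)\|\le C_K\|\theta\|$ and $\|\Hinf\|\le C_K\le1/\eps$. Also $F:=Jf_0$ has $\|F\|\le C_K$.

\subsection{Analysis of the first step}\label{sec:first}

Let $\ell_1,\dots,\ell_n$ be the copies of $\ell$ in batch $0$, and let $\bar\ell$ be their mean.

\begin{lemma}\label{lem:first}
On an enlarged probability space there are independent uniform signs $s_{ri}$, independent of batch $0$ and of $A(0)$, with the following property. Let $Z_r=n^{-1/2}\sum_is_{ri}\ell_i$ and $\bZ=(Z_r)_{r\le n}$. With probability $1-O(T^{-3})$,
\[
 \|\theta(1)-\bZ\|_n\lesssim n^{-1/2},\qquad \|A(1)-A(0)\|_n\lesssim n^{-1/2}.
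\]
The later batches remain independent of batch $0$, the initialization and the signs.
\end{lemma}

\begin{proof}
Condition on batch $0$ and on $A(0)$. The $n$ vectors $(d^{3/2}w_r^Tx_i)_{i\le n}$ are independent with law $\cN(0,\Lambda)$, where $\Lambda_{ij}=x_i^Tx_j/d$. If $\|\Lambda-I\|_F\le1/2$, the relative entropy of $\cN(0,\Lambda)$ with respect to $\cN(0,I)$ is at most $\|\Lambda-I\|_F^2/2$. By Pinsker's inequality, the whole array is therefore always within total variation $2\sqrt n\,\|\Lambda-I\|_F$ of an array $(g_{ri})$ of independent standard Gaussians.

Assumption \ref{hyp}(a) gives $\EX\|\Lambda-I\|_F^2\le C_Kn^2/d$. As $d\ge n^4$, we can couple the two arrays so that they agree with probability $1-C_Kn^{-1/2}$. Set $s_{ri}=A_r(0)\sgn g_{ri}$. When the arrays agree,
\begin{equation}\label{eq:gate}
 2A_r(0)\,\sigma'_{ri}=A_r(0)+s_{ri}.
\end{equation}

With probability $1-O(T^{-3})$ we also have $\max_i\|x_i\|^2\le2d$, $\|\theta(0)\|_n\lesssim d^{-2}$ and $\frac1n\sum_i\|\ell_i\|\lesssim1$. Then
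\[
 (S_i,e_i)=\ell_i-\bar\ell-Jf(\Theta(0),x_i),\qquad
 \|Jf(\Theta(0),x_i)\|\le\|\theta(0)\|_n(1+\|x_i\|)\lesssim 1/d .
\]
In \eqref{eq:th}, the initial value $\theta(0)$, the terms $Jf(\Theta(0),x_i)$ and the terms $e_ix_i/d$ together contribute $\lesssim\sqrt{n/d}$ to $\theta(1)$ in the norm $\|\cdot\|_n$. By \eqref{eq:gate} and $\sum_i(\ell_i-\bar\ell)=0$, the rest of $\theta_r(1)$ is
\[
 n^{-1/2}\sum_i(A_r(0)+s_{ri})(\ell_i-\bar\ell)=Z_r-\bar\ell\;n^{-1/2}\sum_is_{ri}.
\]
The last term has second moment $\tr\Sigma/n$, which proves the first bound. Finally, \eqref{eq:A} gives $\|A(1)-A(0)\|_n\lesssim n^{5/2}d\,\|\theta(0)\|_n\lesssim n^{5/2}/d$. \qed
\end{proof}

For a family $\theta=(\theta_r)$ define $\Phi_\theta:(\R^n,\|\cdot\|_n)\to\cH$ by
\[
 \Phi_\theta A=\frac1n\sum_rA_r\,\Xi(\theta_r),
\]
so that $Jf(\Theta,\cdot)=\Phi_\theta A$. Write $\Phi=\Phi_{\bZ}$. The input gradient of the network jumps when a unit switches. The next lemma bounds the total effect of such jumps.

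\begin{lemma}\label{lem:stable}
With probability $1-O(T^{-3})$, every $\theta$ with $\|\theta-\bZ\|_n\le n^{-1/4}$ satisfies $\|\Phi_\theta-\Phi\|\lesssim n^{-1/32}$.
\end{lemma}

The $Z_r$ are dependent, and they have far fewer summands than coordinates. Their kernel is nevertheless close to the Gaussian one.

\begin{lemma}\label{lem:kernel}
With probability $1-O(T^{-3})$, $\|\Phi\Phi^*-\Hinf\|\lesssim n^{-1/32}$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:first}.

\subsection{Proof of generalization}

Let $R_t=J(f^*-\hat f_t)$ be the population residual.

\begin{lemma}\label{lem:track}
With probability $1-O(T^{-2})$, $\|R_T-(I-\eps\Hinf)^{T-1}F\|\le1/T$.
\end{lemma}

\begin{proof}
We work on the events of Lemmas \ref{lem:first}--\ref{lem:kernel}, on which $\|\Phi\|\le C_K$. We may also assume that $\|\bZ\|_n\lesssim1$, $\|\bar\ell\|\lesssim n^{-1/2}$ and $\|\Phi A(0)\|\lesssim n^{-1/2}$. The last bound holds because the signs $A_r(0)$ are independent of each other and of $\bZ$.

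Put $\tilde R_t=F-\Phi A(t)$, so that $\|\tilde R_1-F\|\lesssim n^{-1/2}$. Define the escape time
\[
 \tau=\min\{t\ge1:\ \|A(t)\|_n>2T\ \text{ or }\ \|\theta(t)-\bZ\|_n>n^{-1/4}\}.
\]
We have $R_t=J(f^*-\bar y-\bar h^Tx)-\Phi_{\theta(t)}A(t)$, and the first term is within $C_K\|\bar\ell\|$ of $F$. So for $1\le t<\tau$, Lemma \ref{lem:stable} gives
\begin{equation}\label{eq:close}
 \|\Phi_{\theta(t)}-\Phi\|+\|R_t-\tilde R_t\|\lesssim n^{-1/32},\qquad\|R_t\|\lesssim1 .
\end{equation}

Fix $1\le t<\min(\tau,T)$ and condition on the past. The residuals $(S_i,e_i)=(h_i,y_i)-J\hat f_t(x_i)$ are i.i.d. They have conditional mean $R_t(x_i)$ given $x_i$. By \eqref{eq:mom}, their $L^4$ norm is at most $C_K(1+\|\bar\ell\|+\|A(t)\|_n\|\theta(t)\|_n)\lesssim1$. Hence each summand in \eqref{eq:A} has mean $\langle\Xi(\theta_r),R_t\rangle$ and variance $\lesssim\|\theta_r\|^2$. Outside an event of probability $O(T^{-3})$, equations \eqref{eq:A} and \eqref{eq:th} therefore give
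\begin{equation}\label{eq:step}
\begin{aligned}
 \|A(t+1)-A(t)-\eps\,\Phi_{\theta(t)}^*R_t\|_n&\lesssim n^{-1/2},\\
 \|\theta(t+1)-\theta(t)\|_n&\lesssim n^{-2}.
\end{aligned}
\end{equation}
By a union bound we may assume \eqref{eq:step} for all such $t$. Together with \eqref{eq:close} and Lemma \ref{lem:kernel}, it yields $\|\tilde R_{t+1}-(I-\eps\Hinf)\tilde R_t\|\lesssim n^{-1/32}$. Since $I-\eps\Hinf$ is a contraction, summing gives
\begin{equation}\label{eq:track}
 \|\tilde R_t-(I-\eps\Hinf)^{t-1}F\|\lesssim n^{-1/32}\qquad\text{for }1\le t\le\min(\tau,T).
\end{equation}

In particular $\|\tilde R_t\|\le C_K$. By \eqref{eq:close} and \eqref{eq:step}, each increment of $A$ in this range then has norm at most $\eps C_K+1/2\le1$. So for $1\le t\le\min(\tau,T)$ we have $\|A(t)\|_n\le t+1\le 2T$. By Lemma \ref{lem:first} and \eqref{eq:step}, we also have $\|\theta(t)-\bZ\|_n\lesssim n^{-1/2}$. Neither escape condition is met, so $\tau>T$. The claim now follows from \eqref{eq:close} and \eqref{eq:track} at $t=T$. \qed
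\end{proof}

To finish the proof of Theorem \ref{thm:main}, take an admissible $G$ whose error is within $\eps/4$ of $\opt_\eps$, and take $\psi$ from Proposition \ref{prop:approx}. Since $\Hinf=\Psi\Psi^*$,
\[
 \|(I-\eps\Hinf)^{T-1}\Psi\|^2\le\sup_{0\le\lambda\le1/\eps}\lambda(1-\eps\lambda)^{2T-2}\le\frac1{\eps T}.
\]
On the event of Lemma \ref{lem:track}, whose probability is at least $1-\eps$, it follows that
\[
 \|R_T\|\le\|F-\Psi\psi\|+\frac{M^{63}}{\sqrt{\eps T}}+\frac1T\le\opt_\eps+\eps,
\]
provided $C_0\ge130$. \qed

\begin{thebibliography}{99}

\bibitem{abdeen} ul Abdeen, Z., Jia, R., Kekatos, V., Jin, M.: A theoretical analysis of using gradient data for Sobolev training in RKHS. IFAC-PapersOnLine (2023)

\bibitem{ba} Ba, J., Erdogdu, M.A., Suzuki, T., Wang, Z., Wu, D., Yang, G.: High-dimensional asymptotics of feature learning: How one gradient step improves the representation. In: NeurIPS (2022)

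\bibitem{clwe} Bruna, J., Regev, O., Song, M.J., Tang, Y.: Continuous LWE. In: STOC (2021)

\bibitem{chen22} Chen, S., Gollakota, A., Klivans, A.R., Meka, R.: Hardness of noise-free learning for two-hidden-layer neural networks. arXiv:2202.05258 (2022)

\bibitem{chen20} Chen, S., Klivans, A.R., Meka, R.: Learning deep ReLU networks is fixed-parameter tractable. arXiv:2009.13512 (2020)

\bibitem{cocola} Cocola, J., Hand, P.: Global convergence of Sobolev training for overparameterized neural networks. arXiv:2006.07928 (2020)

\bibitem{constantine} Constantine, P.G., Dow, E., Wang, Q.: Active subspace methods in theory and practice: Applications to kriging surfaces. SIAM J. Sci. Comput. \textbf{36} (2014)

\bibitem{czarnecki} Czarnecki, W.M., Osindero, S., Jaderberg, M., Swirszcz, G., Pascanu, R.: Sobolev training for neural networks. In: NeurIPS (2017)

\bibitem{damian} Damian, A., Lee, J.D., Soltanolkotabi, M.: Neural networks can learn representations with gradient descent. In: COLT (2022)

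\bibitem{generative} Damian, A., Pillaud-Vivien, L., Lee, J.D., Bruna, J.: Computational-statistical gaps in Gaussian single-index models. In: COLT (2024)

\bibitem{dandi} Dandi, Y., Krzakala, F., Loureiro, B., Pesce, L., Stephan, L.: How two-layer neural networks learn, one (giant) step at a time. J. Mach. Learn. Res. \textbf{25} (2024)

\bibitem{daniely} Daniely, A., Vardi, G.: From local pseudorandom generators to hardness of learning. In: COLT (2021)

\bibitem{diakonikolas} Diakonikolas, I., Kane, D.M., Kontonis, V., Tzamos, C., Zarifis, N.: Agnostically learning multi-index models with queries. arXiv:2312.16616 (2023)

\bibitem{fisher} Fisher, K., Li, M.T.C., Marzouk, Y., Schorlepp, T.: Precise asymptotic analysis of Sobolev training for random feature models. arXiv:2511.03050 (2025)

\bibitem{kamath} Kamath, P., Montasser, O., Srebro, N.: Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In: COLT (2020)

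\bibitem{milli} Milli, S., Schmidt, L., Dragan, A.D., Hardt, M.: Model reconstruction from model explanations. In: FAT* (2019)

\bibitem{oh} Oh, J.K., Lyu, H., Son, H.: Sobolev acceleration for neural networks. arXiv:2509.19773 (2025)

\bibitem{dino} O'Leary-Roseberry, T., Chen, P., Villa, U., Ghattas, O.: Derivative-informed neural operator: An efficient framework for high-dimensional parametric derivative learning. J. Comput. Phys. \textbf{496} (2024)

\bibitem{pieper} Pieper, K., Zhang, Z., Zhang, G.: Nonuniform random feature models using derivative information. arXiv:2410.02132 (2024)

\bibitem{nfa} Radhakrishnan, A., Beaglehole, D., Pandit, P., Belkin, M.: Mechanism for feature learning in neural networks and backpropagation-free machine learning models. Science \textbf{383} (2024)

\bibitem{song} Song, M.J., Zadik, I., Bruna, J.: On the cryptographic hardness of learning single periodic neurons. In: NeurIPS (2021)

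\bibitem{srinivas} Srinivas, S., Fleuret, F.: Knowledge transfer with Jacobian matching. In: ICML (2018)

\bibitem{zhang} Zhang, B., Wang, Z., Fu, H., Lee, J.D.: Neural networks learn generic multi-index models near information-theoretic limit. arXiv:2511.15120 (2025)

\end{thebibliography}

\appendix

\section{Supplementary proofs for Section \ref{sec:first}}\label{app:first}

Let $\kappa=n^{-1/8}$ and $\pi(\theta)=\PX_x(|\theta^T\tx|\le\kappa)$, where $x$ is a fresh input. We first show that
\begin{equation}\label{eq:ball}
 \EX\|Z_r\|^8+\EX\|Z\|^8\le C_K,\qquad \EX\pi(Z_r)+\EX\pi(Z)\le C_K\kappa .
\end{equation}
The first bound follows from the Khintchine--Kahane inequality and $\EX\|\ell\|^8\le C_K$. For the second, fix the fresh input $x$. By Assumption \ref{hyp}(c) with $v=-x$, the variance of $\ell_i^T\tx$ is at least $1/K$. This settles the claim for $Z$. For $Z_r$, the Berry--Esseen theorem gives
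\[
 \PX(|Z_r^T\tx|\le\kappa\mid x)\le C_K\big(\kappa+n^{-1/2}\,\EX[\,|\ell_1^T\tx|^3\mid x]\big),
\]
and we average over $x$ using \eqref{eq:mom}.

\begin{proof}[Lemma \ref{lem:stable}]
Let $p_r=\PX_x(\sigma'(\theta_r^T\tx)\ne\sigma'(Z_r^T\tx))$. A disagreement requires $|Z_r^T\tx|\le\kappa$ or $|(\theta_r-Z_r)^T\tx|\ge\kappa$. Hence
\[
 p_r\le\pi(Z_r)+C_K\kappa^{-2}\|\theta_r-Z_r\|^2 .
\]
By Cauchy--Schwarz and \eqref{eq:mom},
\[
 \|\Xi(\theta_r)-\Xi(Z_r)\|^2\le C_K\|\theta_r-Z_r\|^2+C_K\|Z_r\|^2p_r^{1/2}.
\]
The average of the left side over $r$ bounds $\|\Phi_\theta-\Phi\|^2$. So if $\|\theta-\bZ\|_n\le\kappa^2$, then
\[
 \|\Phi_\theta-\Phi\|^2\le C_K\kappa^4+C_K\Big(\frac1n\sum_r\|Z_r\|^4\Big)^{1/2}\Big(\kappa^2+\frac1n\sum_r\pi(Z_r)\Big)^{1/2}.
\]
The right side does not involve $\theta$. By \eqref{eq:ball} and Markov's inequality it is $\lesssim\kappa^{1/2}=n^{-1/16}$. \qed
\end{proof}

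\begin{proof}[Lemma \ref{lem:kernel}]
We have $\Phi\Phi^*=\frac1n\sum_r\Xi(Z_r)^{\otimes2}$. Fix a smooth $\chi:\R\to[0,1]$ that agrees with $\sigma'$ outside $[-1,1]$, and let
\[
 \Xi_\kappa(\theta)(x)=\chi(\theta^T\tx/\kappa)\,(u,\ \theta^T\tx).
\]
As in the previous proof, $\|\Xi(\theta)^{\otimes2}-\Xi_\kappa(\theta)^{\otimes2}\|\le C_K\|\theta\|^2\pi(\theta)^{1/4}$. By \eqref{eq:ball} and H\"older's inequality, replacing $\Xi$ by $\Xi_\kappa$ in both $\Phi\Phi^*$ and $\Hinf$ changes their difference by at most $C_K\kappa^{1/4}$ in expected norm.

It remains to bound $\frac1n\sum_rW(Z_r)$, where $W(\theta)=\Xi_\kappa(\theta)^{\otimes2}-\EX\Xi_\kappa(Z)^{\otimes2}$. Let $\rho(\theta,\theta')=\langle W(\theta),W(\theta')\rangle_{HS}$. By exchangeability,
\[
 \EX\Big\|\frac1n\sum_rW(Z_r)\Big\|_{HS}^2\le\frac{C_K}n+|\EX\rho(Z_1,Z_2)| .
\]
By \eqref{eq:mom}, the derivatives of $\Xi_\kappa:\R^{d+1}\to\cH$ of order $j\le3$ along unit directions have norm at most $C_K\kappa^{-j}(1+\|\theta\|)$. The third derivatives of $\rho$ along unit directions are therefore at most $C_K\kappa^{-3}(1+\|\theta\|+\|\theta'\|)^4$. The dimension does not enter these bounds.

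The pair $(Z_1,Z_2)$ is the sum of the $n$ i.i.d.\ centered vectors $n^{-1/2}(s_{1i}\ell_i,\,s_{2i}\ell_i)$. Since $\EX s_{1i}s_{2i}=0$, each has the block diagonal covariance $n^{-1}\mathrm{diag}(\Sigma,\Sigma)$. Following Lindeberg, replace these vectors one at a time by Gaussian vectors with the same covariance. In each replacement the Taylor terms of order at most two cancel in expectation. The sum of the other $n-1$ vectors is independent of the one replaced and has fourth moment at most $C_K$. As $\EX\|\ell\|^7\le C_K$, the expected remainder is at most $C_K\kappa^{-3}n^{-3/2}$.

After $n$ replacements the two arguments of $\rho$ are independent copies of $Z$, and the expectation is zero. Thus $|\EX\rho(Z_1,Z_2)|\le C_K\kappa^{-3}n^{-1/2}=C_K\kappa$. Altogether $\EX\|\Phi\Phi^*-\Hinf\|\le C_K\kappa^{1/4}$, and Markov's inequality finishes the proof. \qed
\end{proof}

\section{Proof of Proposition \ref{prop:approx}}

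Write $Q=1/\eps$ and $k=\dim E$. Then $k\le Q$ and $M\ge Q^{k+1}$. We take $Q$ large in terms of $K$.

We reweight $Z$ so that it imitates any prescribed unit in $E\times\R$, up to a Gaussian perturbation $\zeta$. The law of $\zeta$ is the same for all units. For this reason $\zeta$ only multiplies the represented function by a factor close to one, and its effect is not amplified by the large coefficients of the representation.

\paragraph{Step 1: the covariance is nondegenerate on $E\times\R$.}
For $z=(v,c)\in\R^d\times\R$ let $\nu^2=z^T\Sigma z=\Var(v^Th+cy)$. Assumption \ref{hyp}(c) gives $c^2\le K\nu^2$. Therefore
\[
 \eps\|Pv\|^2\le v^T\Gamma v\le2\nu^2+2c^2\Var y\le C_K\nu^2 .
\]
So $(\theta^Tz)^2\le Q^2\|\theta\|^2\,z^T\Sigma z$ for all $\theta\in E\times\R$ and all $z$. Every such $\theta$ thus lies in the range of $\Sigma$, and $\theta^T\Sigma^{+}\theta\le Q^2\|\theta\|^2$, where $\Sigma^+$ is the pseudoinverse.

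\paragraph{Step 2: reweighting.}
Let $D=\det(I+Q^{34}\Sigma)$. Since $\Var y\ge1/K$, we have $\log D\ge1$. By Fischer's inequality,
\[
 D\le\det(I+Q^{34}\Gamma)\,(1+Q^{34}\Var y)\le M^{35}.
\]
Set
\[
 \Sigma'=\Sigma(I+Q^{34}\Sigma)^{-1},\qquad s=Q^{-10}\sqrt{\log D},\qquad\zeta\sim\cN(0,\Sigma'/s^2).
\]
From $a/(1+a)\le\log(1+a)$ we get $\tr\Sigma'\le Q^{-34}\log D$, and so $\EX\|\zeta\|^2\le Q^{-14}$.

For $\theta\in E\times\R$ with $\|\theta\|\le Q^9$, let $\psi_\theta$ be $s^{-1}$ times the density of $\cN(s\theta,\Sigma')$ with respect to $\cN(0,\Sigma)$. Since $\Xi$ is positively homogeneous,
\begin{equation}\label{eq:tilt}
 \Psi\psi_\theta=\EX_\zeta\,\Xi(\theta+\zeta).
\end{equation}
In one dimension, for $0<\lambda'\le\lambda$, the density of $\cN(a,\lambda')$ with respect to $\cN(0,\lambda)$ has second moment
\[
 \frac{\lambda}{\sqrt{\lambda'(2\lambda-\lambda')}}\,e^{a^2/(2\lambda-\lambda')}\le\sqrt{\lambda/\lambda'}\;e^{a^2/\lambda}.
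\]
We multiply over the nonzero eigenvalues of $\Sigma$ and use Step 1:
\[
 \|\psi_\theta\|_{L^2}^2\le s^{-2}D^{1/2}\exp(s^2\theta^T\Sigma^+\theta)\le Q^{20}D^{3/2}.
\]
Hence $\|\psi_\theta\|_{L^2}\le M^{45}$.

\paragraph{Step 3: a band-limited approximation of $G$.}
Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $G_1(z)=G(z)\chi_0(\|z\|/Q^4)$. Then $|G_1|\le3Q^5$, and the first two derivatives of $G_1$ are bounded by $CQ$. The field $J(G-G_1)$ vanishes for $\|z\|\le Q^4$ and has norm at most $CQ\|z\|$ elsewhere. Since $\EX\|Px\|^4\le C_KQ^2$, we get $\|(G-G_1)\circ P\|_{H^1}\le C_KQ^{-2}$.

Let $G_2(z)=\EX G_1(z+\xi/Q^4)$, where the coordinates of $\xi$ are independent with density proportional to $(\sin t/t)^4$. This density has finite variance, and its Fourier transform is supported in $[-4,4]$. Therefore $\sup\|J(G_2-G_1)\|\le CQ^{-2}$, $\sup\|JG_2\|\le CQ^5$, and
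\[
 G_2(z)=\int_{[-4Q^4,4Q^4]^k}\hat G(v)\,e^{iv^Tz}\,\dd v .
\]
The frequencies satisfy $\|v\|\le Q^5$, and
\[
 \|\hat G\|_{L^1}\le(8Q^4)^k\|G_1\|_{L^1}\le3Q^5(32Q^8)^k\le Q^{9(k+1)}\le M^9 .
\]
If $k=0$, the integral is read as a single term.

\paragraph{Step 4: assembling the units.}
Let $\phi(t)=e^{it}\chi_0(t/Q^8)$. Then $\|\phi''\|_{L^1}\le Q^9$ and
\[
 \phi(t)=\int\phi''(-b)\,\sigma(t+b)\,\dd b,\qquad\phi'(t)=\int\phi''(-b)\,\sigma'(t+b)\,\dd b .
\]
Define
\[
 \psi=\mathrm{Re}\iint\hat G(v)\,\phi''(-b)\,\psi_{(P^Tv,\,b)}\,\dd b\,\dd v .
\]
On the support of the integrand $\|(P^Tv,b)\|\le Q^9$, so $\|\psi\|_{L^2}\le M^{9+9+45}=M^{63}$. By \eqref{eq:tilt},
\[
 \Psi\psi=\mathrm{Re}\int\hat G(v)\,\EX_\zeta J\big[\phi(v^TPx+\zeta^T\tx)\big]\,\dd v .
\]

We now replace $\phi(t)$ by $e^{it}$. For fixed $v$, the field under $\EX_\zeta$ changes only when $|v^TPx+\zeta^T\tx|>Q^8$, and then by at most $C(1+\|v\|+\|\zeta\|)$. Since $\zeta$ is Gaussian, $\PX(\|\zeta\|>1)\le2e^{-Q^{14}/4}$. Together with Assumption \ref{hyp}(a), this shows that the event has probability at most $e^{-Q^2}$ over $(x,\zeta)$. By H\"older's inequality, the replacement changes $\Psi\psi$ by at most
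\[
 Q^{9(Q+1)}\cdot CQ^5e^{-Q^2/4}\le Q^{-2}.
\]

After the replacement we have exactly $J\big[G_2(Px)\,\EX_\zeta\cos(\zeta^T\tx)\big]$. At each $x$ this differs from $J(G_2\circ P)$ by at most $CQ^5\,\EX_\zeta(|\zeta^T\tx|+\|\zeta\|)$. By \eqref{eq:mom} and $\EX\|\zeta\|^2\le Q^{-14}$, this bound has $L^2$ norm at most $C_KQ^{-2}$. The errors of Steps 3 and 4 add up to $C_KQ^{-2}\le\eps/4$. \qed

\section{Proofs of Theorems \ref{thm:index} and \ref{thm:deep}}

For Gaussian inputs we expand in orthonormal Hermite polynomials, with coefficients $f_\alpha$. Then
\[
 \|f\|_{H^1}^2=\sum_\alpha(1+|\alpha|)f_\alpha^2,\qquad \EX(\partial_jf)^2=\sum_\alpha\alpha_jf_\alpha^2 .
\]
For a subspace $V$ and $N\ge1$, let $\Pi_{V,N}$ keep the terms of degree at most $N$ that involve only coordinates in $V$. It is an orthogonal projection in $H^1$.

\begin{lemma}\label{lem:hermite}
Let Assumption \ref{hyp} hold with $x\sim\cN(0,I_d)$ and $f^*$ $1$-Lipschitz, and let $\eps\le1/4$. If $p$ is a polynomial of degree at most $N$ that depends only on a subspace $V$ of dimension at most $k$, where $k,N\ge1$, then
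\[
 \opt_\eps^2\le\|f^*-p\|_{H^1}^2+4kN\eps .
\]
\end{lemma}

\begin{proof}
Since $\mu=\EX[xf^*(x)]$, the function $f_0$ is the part of $f^*$ of degree at least two. Hence $\|f_0-\Pi_{E+V,N}f_0\|_{H^1}\le\|f^*-p\|_{H^1}$. Also $\EX[\nabla f_0\nabla f_0^T]\preceq\Gamma$, which gives $\|f_0\|_{H^1}^2\le2$.

Complete an orthonormal basis of $E$ to one of $E+V$ by adding at most $k$ vectors $v$. Each has $\EX(\partial_vf_0)^2\le v^T\Gamma v\le\eps$. The squared coefficients of the terms that involve an added vector thus sum to at most $k\eps$, and
\[
 \|f_0-\Pi_{E,N}f_0\|_{H^1}^2\le\|f^*-p\|_{H^1}^2+2Nk\eps .
\]

Let $f_E(z)=\EX[f_0(x)\mid Px=z]$, and let $G(z)=\EX f_E(e^{-\eps}z+\sqrt{1-e^{-2\eps}}\,z')$ with $z'$ standard Gaussian. The function $G$ is smooth, $2$-Lipschitz and has mean zero, so $|G(0)|\le2\sqrt{\dim E}\le2/\sqrt\eps$. Gaussian integration by parts gives $\|\nabla^2G\|\le2/\sqrt{e^{2\eps}-1}$. Thus $G$ is admissible. Its coefficients are those of $f_E$ multiplied by $e^{-\eps|\alpha|}$, so
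\[
 \|f_0-G\circ P\|_{H^1}^2\le\|f_0-\Pi_{E,N}f_0\|_{H^1}^2+(1-e^{-\eps N})^2\|f_0\|_{H^1}^2 .
\]
The last term is at most $2N\eps$. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm:index}]
Here $\operatorname{rank}\Gamma\le k$. By \eqref{eq:M}, Theorem \ref{thm:main} applies with $nT\le\eps^{-Ck}$, and it remains to choose $\eps$.

For (i) and (ii), let $p$ be the Hermite truncation of $f^*$ at a degree $N$ for which $\|f^*-p\|_{H^1}\le\delta/4$. Such an $N=N(g,\delta)$ exists because $g\in H^1$. In case (ii),
\[
 \|f^*-p\|_{H^1}^2\le\frac2N\,\EX\|\nabla^2g\|_F^2\le\frac{2k\beta^2}N,
\]
so $N=\lceil32k\beta^2/\delta^2\rceil$ suffices. With $\eps=\min(\eps_0,\delta^2/(64kN))$, Lemma \ref{lem:hermite} gives $\opt_\eps+\eps\le\delta$.

For (iii), take $\eps=\min(\lambda,\delta,1/\beta)/C_K$. Then $E$ is the row space of $U$, it contains $\mu$, and we may take $P=U$. The function $G(z)=g(z)-\EX y-(U\mu)^Tz$ has $\|\nabla G\|\le2$, $\|\nabla^2G\|\le\beta$ and $|G(0)|\le\EX\|Ux\|\le C_K\sqrt k$. Since $k\le1/\eps$, it is admissible, and $\opt_\eps=0$. \qed
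\end{proof}

For deep teachers we need polynomial approximation in $H^1$, which a Lipschitz bound alone does not quantify. We use the familiar representation of a relu network as a difference of convex functions.

\begin{lemma}\label{lem:deep}
For every $p\in\cT_{q,B}$ and all $k,N\ge1$ there is a subspace $V$ of dimension at most $k$ such that, for Gaussian inputs,
\[
 \|p-\Pi_{V,N}p\|_{H^1}^2\le\frac{6qB^2}{\sqrt N}+\frac{2NB^2}k .
\]
\end{lemma}

\begin{proof}
Let $z_1=W_1x+c_1$ and $z_{j+1}=W_{j+1}\sigma(z_j)+c_{j+1}$, so that $p=z_q$. Define
\[
 \varphi_1=0,\qquad\varphi_{j+1}=|W_{j+1}|\,\big(\varphi_j+\sigma(-z_j)\big),
\]
with absolute values taken entrywise. Every coordinate of $\varphi_j\pm z_j$ is convex in $x$. Indeed, if this holds for $j$, then the functions $\varphi_j+\sigma(-z_j)\pm\sigma(z_j)$ are $\varphi_j+|z_j|$ and $\varphi_j-z_j$, and both are convex. The coordinates of $\varphi_{j+1}\pm z_{j+1}$ are nonnegative combinations of these, plus constants.

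Let $B_j=\prod_{i=2}^j\|W_i\|_F$. As functions of $z_1$, the maps $z_j$ and $\varphi_j$ have Lipschitz constants at most $B_j$ and $(j-1)B_j$, again by induction. So $p$ is $B$-Lipschitz in $x$, and $\varphi=\varphi_q$ satisfies
\[
 |\varphi(x)-\varphi(x')|\le qB_q\|W_1(x-x')\| .
\]

Convolving $p$ and $\varphi$ with a narrow Gaussian preserves convexity and these two bounds, and the Hermite coefficients converge as its variance tends to zero. By Fatou's lemma we may therefore assume that both are smooth while proving \eqref{eq:tail} below. The matrices $\nabla^2\varphi\pm\nabla^2p$ are positive semidefinite, so $\|\nabla^2p\|_F\le\Delta\varphi$. Integration by parts gives
\[
 \EX\|\nabla^2p\|_F\le\EX[x^T\nabla\varphi(x)]\le qB_q\,\EX\|W_1x\|\le qB .
\]
Let $x_s=x\cos s+x'\sin s$, where $x'$ is an independent copy of $x$. For each $s$, the vectors $x_s$ and $\dot x_s$ are independent standard Gaussians. Hence
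\[
 \EX\|\nabla p(x_s)-\nabla p(x)\|^2\le2B\int_0^s\EX\|\nabla^2p(x_t)\,\dot x_t\|\,\dd t\le2qB^2s .
\]
The left side equals $2\sum_{\alpha\ne0}|\alpha|\,p_\alpha^2\,(1-\cos^{|\alpha|-1}s)$. For $s=N^{-1/2}$ we have $\cos^Ns\le e^{-1/2}$, and so
\begin{equation}\label{eq:tail}
 \sum_{|\alpha|>N}(1+|\alpha|)\,p_\alpha^2\le6qB^2/\sqrt N .
\end{equation}

Finally, let $V$ be spanned by the top $k$ right singular vectors of $W_1$. The next singular value is at most $\|W_1\|_F/\sqrt k$, so the component of $\nabla p$ orthogonal to $V$ has norm at most $B/\sqrt k$. The terms of degree at most $N$ that involve a coordinate outside $V$ therefore contribute at most $2NB^2/k$. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm:deep}]
Take $N=\lceil(CqB^2/\delta^2)^2\rceil$, $k=\lceil CNB^2/\delta^2\rceil$ and $\eps=\min(\eps_0,\delta^2/(64kN))$. By Lemma \ref{lem:deep}, every $p\in\cT_{q,B}$ is within $\delta/4$ of a polynomial to which Lemma \ref{lem:hermite} applies. Hence $\opt_\eps\le\|f^*-p\|_{H^1}+\delta/2$. Theorem \ref{thm:main} and the first bound in \eqref{eq:M} give the claim. \qed
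\end{proof}

\section{Proof of Proposition \ref{prop:lower}}

(i) The labels depend only on the projection of $u$ onto a subspace of dimension at most $N(j+1)$, and this subspace is independent of $u$. Reversing the sign of the orthogonal component $u_\perp$ changes neither the labels nor the law of $u$. So the mean squared error is at least $\EX\|u_\perp\|^2\ge1-N(j+1)/d$.

\smallskip\noindent
(ii) Fix an odd $j>2s$, and let $\phi_u$ be the normalized Hermite polynomial of degree $j$ in $u^Tx$. The degree $j$ part of $\sin(u^Tx)$ is $\pm(e\,j!)^{-1/2}\phi_u$. We have $\langle\phi_u,\phi_v\rangle=(u^Tv)^j$. With $v$ an independent copy of $u$, the operator $\EX\,\phi_u\otimes\phi_u$ thus has Hilbert--Schmidt norm $(\EX(u^Tv)^{2j})^{1/2}=O_j(d^{-j/2})$. The degree $j$ parts of the possible estimates lie in a space of dimension at most $d^s$. The projection of $\phi_u$ onto that space has expected squared norm $O_j(d^{s-j/2})$, which tends to zero. We may take $c_s=1/(2e\,j!)$.

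\smallskip\noindent
(iii) Here $f^*(x)=e^{-\pi^2/50}\cos(2\pi\sqrt d\,u^Tx)$, and $\|f^*\|_{L^2}\ge1/2$. For the upper bound, divide the labels by $2\pi\sqrt d$ and add random signs to the values. Assumption \ref{hyp} then holds with an absolute $K$. Apply Theorem \ref{thm:index}(ii) with $k=1$, $\beta=2\pi\sqrt d$ and $\delta=1/(8\pi\sqrt d)$.

For the lower bound we use the following case of the main theorem of \cite{clwe}. Suppose that a polynomial-time algorithm distinguishes samples $(x,\,z\bmod1)$ from samples in which the second entry is uniform and independent of $x$. Then GapSVP can be solved within polynomial factors in quantum polynomial time.

Given a learner, run it on the pairs $(x,\cos2\pi z)$ and clip its output $\hat f$ to $[-1,1]$. If it succeeds, then
\[
 \EX[\hat f(x)\cos2\pi z]\ge\|f^*\|_{L^2}\big(\|f^*\|_{L^2}-1/4\big)\ge1/8 .
\]
For independent uniform $z$ this expectation is zero. Estimating it on fresh samples distinguishes the two cases.

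\smallskip\noindent
(iv) Let $\phi:\{\pm1\}^d\to\{0,1\}$ belong to the family. Simulating each gate by two relus gives a network $\tilde\phi:\R^d\to[0,1]$ that agrees with $\phi$ on the cube and has constant depth, polynomial size and polynomial weights. Let $s=1/(100d)$, let $\mathrm{clip}$ truncate each coordinate to $[-1,1]$, and put
\[
 p(x)=\sigma\big(\tilde\phi(\mathrm{clip}(x/s))-b(x)\big),\qquad b(x)=\sum_j\sigma(2-|x_j|/s).
\]
Then $p\in\cT_{q,B}$ with $q$ constant and $B=\mathrm{poly}(d)$.

If some $|x_j|\le s$, then $b(x)\ge1$ and $p(x)=0$. It follows that $p(x)=\phi(\sgn x)\,\sigma(1-b(x))$ almost everywhere. So $p(x)$ and $\nabla p(x)$ can both be computed from $x$ and $\phi(\sgn x)$. Multiplying the bits of a uniform example by independent half-normal variables therefore turns it into a Gaussian example with value and gradient labels.

Since $\PX(b(x)=0)\ge0.98$, rounding an estimate of $p$ with $L^2$ error $1/10$ predicts $\phi$ on a fresh example with probability at least $0.94$. With fewer than $2^{d/2}$ examples this is impossible for a random function. A learner with running time $\mathrm{poly}(d)\exp(B^{c'})$ would thus contradict the hypothesis when $c'$ is small enough. \qed

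\end{document}
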